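\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{defi}[lemm]{Definition}
\newtheorem{corr}[lemm]{Corollary}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\NN}{\mathbb N}

\begin{document}

\title{Tight Continuity Bounds for R\'enyi and Tsallis Entropies under Energy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Becker, Datta and Jabbour, later joined by Shirokov, found the optimal continuity bound in trace distance for the von Neumann entropy of states of bounded mean energy. We extend this result to the R\'enyi and Tsallis entropies of every order $\alpha\in(0,\infty)$, for every positive Hamiltonian $\ha$ with compact resolvent and at every distance. For $\alpha<1$ the modulus of continuity is finite if and only if $\tr(1+\ha)^{-\alpha/(1-\alpha)}<\infty$, and we then give an exact formula for it. A similar formula holds for Tsallis entropies with $\alpha>1$. For R\'enyi entropies with $\alpha>1$, we express the exact modulus as a maximum over an explicit family with finitely many parameters, and we determine the optimal Lipschitz constant and the high-energy asymptotics. Finally, for $\alpha\in[1/2,1)$ the optimal R\'enyi bound holds unchanged for the sandwiched conditional entropy of a classical variable given finite-dimensional quantum side information.
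\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{n} an infinite-dimensional Hilbert space, states that are close in trace distance can have very different entropies. For a Hamiltonian with finite partition function at all temperatures (the \emph{Gibbs hypothesis}), a bound on the mean energy restores continuity of the von Neumann entropy $S$ \cite{Wehrl}, and Winter \cite{Winter} made this quantitative. The first tight estimate is due to Becker, Datta and Jabbour \cite[Theorem 5]{BDJ}. If two states of one bosonic mode have mean photon number at most $E$ and trace distance at most $\eps\le E/(E+1)$, then
\begin{equation}\label{eq:BDJ}
|S(\rho)-S(\sigma)|\le h(\eps)+E\,h(\eps/E),
\end{equation}
where $h$ is the binary entropy. With Shirokov \cite{BDJS}, they extended this to all distances and all Hamiltonians satisfying the Gibbs hypothesis, in a one-sided form that constrains the energy of only one state.

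These bounds are attained, so their constants cannot be lowered. Their proofs use the chain rule for the Shannon entropy and are therefore confined to order $\alpha=1$. In this article we solve the same extremal problem at all orders $\alpha\in(0,\infty)$, again in one-sided form.

\medskip\noindent\textbf{Entropies of concave type.}
This class contains $S$, all Tsallis entropies $T_\alpha$, and the R\'enyi entropies $R_\alpha$ with $\alpha<1$. In finite dimensions, tight bounds for it are known from the work of Audenaert \cite{Aud}, Hanson and Datta \cite{HDfamily,HDflow}, and Pinelis \cite{Pinelis}. In infinite dimensions, R\'enyi and Tsallis entropies were estimated in \cite{BD,BDJ}, and Shirokov \cite{Shirokov} gave state-dependent bounds for Schur concave functions. To our knowledge, the optimal energy-constrained bound was not known for any finite $\alpha\neq1$. The fifth open question of \cite{BDJ} asks for necessary conditions for the finiteness of these entropies, and the sixth asks about tightness of the continuity bounds.

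We show that for every entropy of concave type one of the two states may be taken to be the ground state. This recovers \eqref{eq:BDJ} and the bound of \cite{BDJS}, and it leads to exact formulas and a necessary and sufficient condition for finiteness. For the number operator, the modulus of continuity of $R_\alpha$ is infinite if $\alpha\le1/2$. If $1/2<\alpha<1$, it satisfies
\begin{equation}\label{eq:introsmall}
\omega_{R_\alpha}(E,\eps)\sim\frac1{1-\alpha}\Big(\frac{\alpha}{2\alpha-1}\Big)^{\alpha}E^{1-\alpha}\eps^{2\alpha-1}\qquad(\eps\to0).
\end{equation}
The classical estimate in \cite{BDJ} reaches the H\"older exponents strictly below $2\alpha-1$.

\medskip\noindent\textbf{R\'enyi entropies of order $\alpha>1$.}
These entropies are not concave. Their Lipschitz continuity was studied in finite dimensions in \cite{HDflow} and under energy constraints in \cite{BDJ}. We show that at small distances an extremal pair never contains a pure state. In general, an extremal state can be built from a peak at the ground level and two truncated power laws. At high energy the modulus follows a single curve, into which the Hamiltonian enters through one scale factor. For example, for the number operator,
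\begin{equation}\label{eq:introlarge}
\omega_{R_2}(E,\eps)=(2+o(1))\arsinh\Big(\tfrac34\,\eps\sqrt E\Big)\qquad(E\to\infty),
\end{equation}
uniformly in $\eps\in(0,1]$.

\medskip\noindent\textbf{Side information.}
Tight dimension-dependent bounds for conditional entropies were proved for classical side information by Alhejji and Smith \cite{AS} ($\alpha=1$) and by Jabbour and Datta \cite{JD} ($\alpha<1$). The fully quantum case is due to Berta et al.\ \cite{Berta} ($\alpha=1$) and to Cheng and Liu \cite{CL} ($1/2\le\alpha<1$). These bounds diverge with the size of the alphabet. For an energy-constrained classical variable on $\NN_0$ and $1/2\le\alpha<1$, we prove that the optimal bound for the sandwiched conditional entropy equals the unconditional one, whatever the finite dimension of the quantum side information.

\medskip\noindent\textbf{Summary of results and layout.}
Section \ref{sec:prelim} contains definitions and two lemmas.
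\begin{itemize}
\item \emph{Entropies of concave type:} Section \ref{sec:concave} proves the reduction to the ground state (Theorem \ref{th:ground}).
\item \emph{Tsallis entropies, and R\'enyi entropies with $\alpha<1$:} Section \ref{sec:explicit} gives the exact moduli (Theorem \ref{th:explicit}), the finiteness criterion (Theorem \ref{th:criterion}), and the sharp H\"older exponent under a Weyl law (Corollary \ref{cor:weyl}).
\item \emph{R\'enyi entropies with $\alpha>1$:} Section \ref{sec:large} gives the exact modulus (Theorem \ref{th:large}), and then the optimal Lipschitz constant and the high-energy law (Theorem \ref{th:scaling}).
\item \emph{Conditional entropies:} Section \ref{sec:side} treats side information (Theorem \ref{th:side}).
\end{itemize}

\section{Mathematical preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
Logarithms are natural, $\NN=\{1,2,\dots\}$ and $\NN_0=\NN\cup\{0\}$. Throughout,
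\[
\ha=\sum_{n\ge0}\lambda_n|n\rangle\langle n|,\qquad 0=\lambda_0\le\lambda_1\le\cdots,\qquad\lambda_n\to\infty,
\]
where $(|n\rangle)$ is an orthonormal basis. We do not assume the Gibbs hypothesis. We always take $E>0$ and $\eps\in(0,1]$. The distance between two states is $\frac12\|\rho-\sigma\|_1$.

Let $\cS_E$ be the set of states with $\tr(\ha\rho)\le E$. A probability vector $p$ on $\NN_0$ is identified with a diagonal state, and has energy $\cE(p)=\sum_n\lambda_np_n$. The set $\cP_E$ of probability vectors with $\cE(p)\le E$ is closed and tight, hence compact in $\ell^1$. We write $e_n$ for the point mass at $n$ and $\|\cdot\|_\alpha$ for the Schatten or $\ell^\alpha$ norm. We put
\[
s=\frac{\alpha}{1-\alpha}\quad(\alpha<1),\qquad\qquad\alpha'=\frac{\alpha}{\alpha-1}\quad(\alpha>1).
\]

The \emph{modulus of continuity} $\omega_F(E,\eps)$ of a functional $F$ is the least $C\in[0,\infty]$ such that $F(\rho)\le F(\sigma)+C$ for all $\rho,\sigma\in\cS_E$ at distance at most $\eps$. If $F$ is finite on $\cS_E$, this is the supremum of $|F(\rho)-F(\sigma)|$ over such pairs. All our extremal pairs are diagonal, so the bounds are also tight for random variables on $\NN_0$.

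\subsection{Entropies}

For $\alpha\in(0,1)\cup(1,\infty)$, the Tsallis and R\'enyi entropies are
\[
T_\alpha(\rho)=\frac{\tr\rho^\alpha-1}{1-\alpha},\qquad R_\alpha(\rho)=\frac{\log\tr\rho^\alpha}{1-\alpha}.
\]
We adapt the following terminology from \cite{HDflow}.

\begin{defi}\label{def:concave}
An \emph{entropy of concave type} is a functional $F(\rho)=g(\tr f(\rho))$. Here $f$ is continuous and concave on $[0,1]$ with $f(0)=f(1)=0$, and $g$ is non-decreasing and concave on $[0,\infty)$ with $g(0)=0$. We set $g(\infty)=\sup g$.
\end{defi}

With $g(t)=t$, the choice $f(x)=-x\log x$ gives $S$, and $f(x)=(x^\alpha-x)/(1-\alpha)$ gives $T_\alpha$. For $\alpha<1$, the latter $f$ together with $g(t)=\log(1+(1-\alpha)t)/(1-\alpha)$ gives $R_\alpha$.

\subsection{Analytical background}

For a probability vector $p$, let $p^{[\eps]}$ be the probability vector with partial sums $\min\{1,\eps+\sum_{n\le j}p_n\}$, $j\ge0$. If $p_0\ge1-\eps$, then $p^{[\eps]}=e_0$. Otherwise, let $m\ge1$ be the least index with $\sum_{n\le m}p_n>1-\eps$. Then
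\begin{equation}\label{eq:steep}
p^{[\eps]}=(p_0+\eps,p_1,\dots,p_{m-1},z,0,0,\dots),\qquad0\le z<p_m,\qquad\sum_{n\ge m}p_n=\eps+z.
\end{equation}
In both cases $p^{[\eps]}$ is within distance $\eps$ of $p$, and $\cE(p^{[\eps]})\le\cE(p)$. This construction and its extremal property are known \cite{HY,HDlocal,HOS}. We include a proof for our setting.

\begin{lemm}\label{lem:steep}
Let $\rho\in\cS_E$, let $p$ be its non-increasing sequence of eigenvalues, and let $\sigma$ be any state within distance $\eps$ of $\rho$. Then $p\in\cP_E$, and $\tr f(\sigma)\ge\sum_nf(p^{[\eps]}_n)$ for every $f$ as in Definition \ref{def:concave}.
\end{lemm}

\begin{proof}
By Ky Fan's principle, $\sum_{n\le j}p_n$ is the maximum of $\tr(P\rho)$ over projections $P$ of rank $j+1$. Hence $\sum_{n>j}p_n\le\sum_{n>j}\langle n|\rho|n\rangle$. Multiplying by $\lambda_{j+1}-\lambda_j$ and summing over $j$ gives $\cE(p)\le E$.

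Let $q$ be the non-increasing sequence of eigenvalues of $\sigma$. Since $\tr(P\sigma)\le\tr(P\rho)+\eps$, the partial sums of $q$ are at most those of $p^{[\eps]}$. For $c>0$, the indices with $q_n>c$ form an initial segment, so $\sum_n(q_n-c)_+\le\sum_n(p_n^{[\eps]}-c)_+$. With the positive measure $\nu=-f''$ we have
\[
f(x)=\int_{(0,1)}\big[(1-c)x-(x-c)_+\big]\,\nu(dc).
\]
The integrand is non-negative, so Tonelli's theorem gives the claim.
\end{proof}

Gibbs distributions will be replaced by the power laws that go back to Tsallis \cite{Tsallis}. For $\alpha<1$ we use them under the condition
\begin{equation}\label{eq:sum}
\sum_{n\ge0}(1+\lambda_n)^{-s}<\infty.
\end{equation}
For non-empty $I\subseteq\NN_0$, let $\lambda_I=\min_{n\in I}\lambda_n$. Let $\gamma^{I,\theta}$ be the probability vector supported in $I$ with
\[
\gamma_n^{I,\theta}\propto
\begin{cases}
(\theta+\lambda_n)^{-1/(1-\alpha)}&\text{if }\alpha<1,\ \theta>0,\\
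(\theta-\lambda_n)_+^{1/(\alpha-1)}&\text{if }\alpha>1,\ \theta>\lambda_I,
\end{cases}
\qquad n\in I.
\]
If $I$ is finite we also allow $\theta=\infty$, which stands for the uniform distribution.

The energy $\cE(\gamma^{I,\theta})$ is continuous in $\theta$ by dominated convergence. As $\theta\to\infty$, the ratio of any two entries in $I$ tends to $1$. Thus the energy tends to that of the uniform distribution if $I$ is finite, and to infinity otherwise.

\begin{lemm}\label{lem:gibbs}
Let $\alpha\neq1$, and assume \eqref{eq:sum} if $\alpha<1$.
\begin{enumerate}
\item[(a)] The vector $\gamma^{I,\theta}$ is the unique maximizer of $T_\alpha$ among probability vectors on $I$ of energy at most $\cE(\gamma^{I,\theta})$.
\item[(b)] If $\alpha>1$ and $E'\ge\lambda_I$, the unique maximizer of $T_\alpha$ among probability vectors on $I$ of energy at most $E'$ is $\gamma^{I,\theta}$ for some $\theta$. If $I$ is infinite, its energy equals $E'$.
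\end{enumerate}
\end{lemm}

\begin{proof}
Let $p$ be supported in $I$ with $\cE(p)\le E'$, and let $\theta<\infty$. H\"older's inequality gives
\begin{align}
\sum_np_n^\alpha&\le(\theta+E')^\alpha\Big(\sum_{n\in I}(\theta+\lambda_n)^{-s}\Big)^{1-\alpha}&&(\alpha<1),\label{eq:holder1}\\
\theta-E'&\le\sum_n(\theta-\lambda_n)_+\,p_n\le\|p\|_\alpha\Big(\sum_{n\in I}(\theta-\lambda_n)_+^{\alpha'}\Big)^{1/\alpha'}&&(\alpha>1).\label{eq:holder2}
\end{align}
Equality holds when $p=\gamma^{I,\theta}$ and $E'=\cE(p)$. On a finite set the uniform distribution is the unconstrained maximizer. Uniqueness follows from strict concavity, which proves (a).

For (b), we are done if $I$ is finite and the uniform distribution has energy at most $E'$. Otherwise, note that $\cE(\gamma^{I,\theta})=\lambda_I$ for $\theta$ slightly above $\lambda_I$. By continuity some finite $\theta$ gives energy $E'$, and (a) applies.
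\end{proof}

Under the hypotheses of the lemma, $\cE(\gamma^{\NN_0,\theta})\to0$ as $\theta\downarrow0$. So there is a $\theta_E$ at which this energy equals $E$. We put
\[
\gamma=\gamma^{\NN_0,\theta_E},\qquad\eps_E=1-\gamma_0\in(0,1).
\]
The vector $\gamma$ is the unique maximizer of $T_\alpha$ on $\cP_E$. It charges two different energies and hence determines $\theta_E$. So $\theta_E$ is unique, and by continuity
\begin{equation}\label{eq:above}
\cE(\gamma^{\NN_0,\theta})\ge E\qquad\text{for }\theta\ge\theta_E.
\end{equation}

\section{Main results}

\subsection{Entropies of concave type}\label{sec:concave}

The first theorem takes the place of the Fano inequality and the coupling argument of \cite{BDJ,BDJS}. Its proof moves the mass shared by two distributions to their largest entry, a step used on finite alphabets in \cite{AS}. The point here is that this step increases no excited population.

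\begin{theo}[Reduction to the ground state]\label{th:ground}
Let $F$ be an entropy of concave type. If $\rho\in\cS_E$ and $\sigma$ is any state with $\frac12\|\rho-\sigma\|_1\le\eps$, then
\begin{equation}\label{eq:ground}
F(\rho)\le F(\sigma)+\sup\{F(\pi):\pi\in\cP_E,\ \pi_0\ge1-\eps\}.
\end{equation}
The bound is tight: the supremum equals $\omega_F(E,\eps)$.
\end{theo}

\begin{proof}
Let $p\in\cP_E$ be as in Lemma \ref{lem:steep}. If $p_0\ge1-\eps$, take $\pi=p$ and use $F(\sigma)\ge0$. Otherwise, in the notation of \eqref{eq:steep}, let
\[
\pi=p-p^{[\eps]}+e_0=(1-\eps,0,\dots,0,\,p_m-z,\,p_{m+1},\,p_{m+2},\dots).
\]
This is a probability vector with $\pi_n\le p_n$ for $n\ge1$, so $\pi\in\cP_E$. The increments of a concave function are non-increasing, so
\[
f(p_0)-f(p_0+\eps)\le f(1-\eps)-f(1)=f(\pi_0),\qquad f(p_m)-f(z)\le f(p_m-z)=f(\pi_m).
\]
At every other index, $f(p_n)=f(p_n^{[\eps]})+f(\pi_n)$. Summing and using Lemma \ref{lem:steep}, we get
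\[
\tr f(\rho)\le\sum_nf(p^{[\eps]}_n)+\sum_nf(\pi_n)\le\tr f(\sigma)+\sum_nf(\pi_n).
\]
Since $g$ is non-decreasing and subadditive, $F(\rho)\le F(\sigma)+F(\pi)$.

For tightness, every $\pi$ in \eqref{eq:ground} is within distance $\eps$ of $e_0\in\cP_E$, and $F(e_0)=0$.
\end{proof}

For $F=S$ and under the Gibbs hypothesis, the supremum in \eqref{eq:ground} is the quantity evaluated in \cite{BDJS}. For the number operator and $\eps\le E/(E+1)$, it is the right-hand side of \eqref{eq:BDJ}.

\begin{rem}
The same proof works for any family of simultaneous constraints $\tr(u_j(\ha)\rho)\le E_j$, with $u_j$ non-decreasing and $u_j(0)=0$, such as bounds on several moments of the energy. One imposes the same constraints on $\pi$.
\end{rem}

\subsection{Tsallis entropies, and R\'enyi entropies with $\alpha<1$}\label{sec:explicit}

Let $\alpha\ne1$, assume \eqref{eq:sum} if $\alpha<1$, and put $\delta=\min\{\eps,\eps_E\}$. The vector $\gamma^{\NN,\theta_E}$ has energy $E/\eps_E\le E/\delta$. Hence there is a $\theta_*\ge\theta_E$ with $\cE(\gamma^{\NN,\theta_*})=E/\delta$. If $\delta=\eps_E$ we take $\theta_*=\theta_E$. Define
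\begin{equation}\label{eq:pstar}
p^*=(1-\delta)e_0+\delta\,\gamma^{\NN,\theta_*},\qquad Z_\alpha(E,\eps)=\sum_n(p_n^*)^\alpha.
\end{equation}
By \eqref{eq:holder1}, \eqref{eq:holder2} and their equality cases,
\begin{equation}\label{eq:Z}
Z_\alpha(E,\eps)=(1-\delta)^\alpha+
\begin{cases}
\displaystyle\min_{\theta>0}\ (\theta\delta+E)^\alpha\Big(\sum_{n\ge1}(\theta+\lambda_n)^{-s}\Big)^{1-\alpha}&(\alpha<1),\\[3mm]
\displaystyle\max_{\theta>\lambda_1}\ (\theta\delta-E)_+^\alpha\Big(\sum_{n\ge1}(\theta-\lambda_n)_+^{\alpha'}\Big)^{1-\alpha}&(\alpha>1).
\end{cases}
\end{equation}
For the number operator, the first series is the Hurwitz zeta function $\zeta(s,1+\theta)$.

\begin{theo}[Exact moduli of continuity]\label{th:explicit}
Let $\alpha\neq1$, and assume \eqref{eq:sum} if $\alpha<1$. If $\rho\in\cS_E$ and $\sigma$ is any state with $\frac12\|\rho-\sigma\|_1\le\eps$, then
\[
T_\alpha(\rho)\le T_\alpha(\sigma)+\frac{Z_\alpha(E,\eps)-1}{1-\alpha}.
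\]
If $\alpha<1$, then also
\[
R_\alpha(\rho)\le R_\alpha(\sigma)+\frac{\log Z_\alpha(E,\eps)}{1-\alpha}.
\]
For every $E$ and $\eps$, equality holds for $\rho=p^*$ and $\sigma=e_0$. The two constants are therefore $\omega_{T_\alpha}(E,\eps)$ and $\omega_{R_\alpha}(E,\eps)$.
\end{theo}

\begin{proof}
Since $R_\alpha$ is an increasing function of $T_\alpha$, by Theorem \ref{th:ground} it suffices to show that
\begin{equation}\label{eq:fano}
p^*\text{ maximizes }T_\alpha\text{ on }\{\pi\in\cP_E:\pi_0\ge1-\eps\}.
\end{equation}
The vector $p^*$ belongs to this set. If $\eps\ge\eps_E$, then $p^*=\gamma$ is the maximizer on all of $\cP_E$.

Let $\eps<\eps_E$ and let $\pi$ belong to the set. Since $\gamma_0<1-\eps\le\pi_0$, some convex combination $\pi'$ of $\pi$ and $\gamma$ has $\pi'_0=1-\eps$. Concavity gives $T_\alpha(\pi')\ge T_\alpha(\pi)$. The probability vector $(\pi'_n/\eps)_{n\ge1}$ has energy at most $E/\eps$, so Lemma \ref{lem:gibbs}(a) with $I=\NN$ gives $T_\alpha(\pi')\le T_\alpha(p^*)$.
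\end{proof}

The sufficiency of \eqref{eq:sum} for finiteness of the entropies is contained in the moment bounds of \cite{BDJ}. The next theorem shows that it is also necessary, and that it is equivalent to uniform continuity.

\begin{theo}[Criterion for finiteness and continuity]\label{th:criterion}
Let $\alpha\in(0,1)$, $E>0$ and $F\in\{R_\alpha,T_\alpha\}$. If \eqref{eq:sum} holds, then $F$ is bounded on $\cS_E$ and $\omega_F(E,\eps)\to0$ as $\eps\to0$. If \eqref{eq:sum} fails, then $F$ takes the value $\infty$ on $\cS_E$, and $\omega_F(E,\eps)=\infty$ for every $\eps$.
\end{theo}

\begin{proof}
Assume \eqref{eq:sum}. Boundedness is Theorem \ref{th:explicit} with $\eps=1$ and $\sigma=e_0$. For $\eps\le\eps_E$, the choice $\theta=1/\eps$ in \eqref{eq:Z} gives
\[
1\le Z_\alpha(E,\eps)\le1+(1+E)^\alpha\Big(\sum_{n\ge1}(\eps^{-1}+\lambda_n)^{-s}\Big)^{1-\alpha}.
\]
The right-hand side tends to $1$ by dominated convergence.

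If \eqref{eq:sum} fails, the sequence $(1+\lambda_n)^{-\alpha}$ is not in $\ell^{1/(1-\alpha)}$. By the uniform boundedness principle there is a non-negative $u\in\ell^{1/\alpha}$ with $\sum_nu_n(1+\lambda_n)^{-\alpha}=\infty$. The probability vector $p_n\propto u_n^{1/\alpha}/(1+\lambda_n)$ has finite energy and $\sum_np_n^\alpha=\infty$. For small $t>0$, the vector $(1-t)e_0+tp$ lies in $\cP_E$, is within distance $\eps$ of $e_0$, and has infinite entropy.
\end{proof}

\begin{corr}[Sharp H\"older exponent]\label{cor:weyl}
Suppose that $N(\lambda)=|\{n:\lambda_n\le\lambda\}|$ satisfies $N(\lambda)\sim A\lambda^\ell$ as $\lambda\to\infty$, with $A,\ell>0$. Let $\alpha\in(0,1)$ and $\kappa=\alpha-\ell(1-\alpha)$. Then \eqref{eq:sum} holds if and only if $\kappa>0$. In that case, for fixed $E$ and $\eps\to0$,
\[
\omega_{R_\alpha}(E,\eps)\sim\omega_{T_\alpha}(E,\eps)\sim\frac{\alpha^\alpha B^{1-\alpha}}{1-\alpha}\Big(\frac{E}{\alpha-\kappa}\Big)^{\alpha-\kappa}\Big(\frac\eps\kappa\Big)^\kappa,\qquad B=A\,\frac{\Gamma(\ell+1)\Gamma(s-\ell)}{\Gamma(s)}.
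\]
\end{corr}

\begin{proof}
We have
\[
\sum_{n\ge1}(\theta+\lambda_n)^{-s}=s\int_0^\infty\frac{N(\lambda)-1}{(\theta+\lambda)^{s+1}}\,d\lambda.
\]
This is finite exactly when $s>\ell$, that is, when $\kappa>0$. The substitution $\lambda=\theta u$ and dominated convergence then show that it is asymptotic to $B\theta^{\ell-s}$ as $\theta\to\infty$.

The function minimized in \eqref{eq:Z} is thus $(1+o(1))B^{1-\alpha}(\theta\eps+E)^\alpha\theta^{-\kappa}$ as $\theta\to\infty$, uniformly in $\eps\le\eps_E$. Its minimizer $\theta_*$ tends to infinity as $\eps\to0$, because $\cE(\gamma^{\NN,\theta_*})=E/\eps$. So does the minimizer $\theta=\kappa E/((\alpha-\kappa)\eps)$ of $(\theta\eps+E)^\alpha\theta^{-\kappa}$. Inserting the latter value therefore gives the leading term of the minimum. Finally, $(1-\eps)^\alpha=1+O(\eps)$ and $\kappa<1$.
\end{proof}

The corollary applies to $\ell$ harmonic oscillators. The case $A=\ell=1$ is \eqref{eq:introsmall}.

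\subsection{R\'enyi entropies with $\alpha>1$}\label{sec:large}

In this subsection $\alpha\in(1,\infty)$, so that $R_\alpha(\rho)=-\alpha'\log\|\rho\|_\alpha$. Consider the probability vectors
\begin{equation}\label{eq:family}
p=x\,e_0+y\,\gamma^{\{1,\dots,m-1\},\theta}+(1-x-y)\,\gamma^{\{m,m+1,\dots\},\theta'}\qquad\text{with }\cE(p)=E.
\end{equation}
Here $x,y\ge0$ and $x+y\le1$. Either $m=1$, in which case $y=0$ and the middle term is absent, or $m\ge2$ and $\lambda_m\le E/\eps$. Only finitely many $m$ occur, and each of these vectors has finite support.

\begin{theo}[Exact modulus for $\alpha>1$]\label{th:large}
The ratio $\|p^{[\eps]}\|_\alpha/\|p\|_\alpha$ attains a maximum $W=W_\alpha(E,\eps)$ on the family \eqref{eq:family}. If $\rho\in\cS_E$ and $\sigma$ is any state with $\frac12\|\rho-\sigma\|_1\le\eps$, then
\[
R_\alpha(\rho)-R_\alpha(\sigma)\le\alpha'\log W.
\]
Equality holds for $(\rho,\sigma)=(p,p^{[\eps]})$, where $p$ is a maximizer. Hence $\omega_{R_\alpha}(E,\eps)=\alpha'\log W$.
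\end{theo}

\begin{proof}
By compactness, $\|q\|_\alpha/\|p\|_\alpha$ attains a maximum $W'$ over pairs $p,q\in\cP_E$ at distance at most $\eps$. Taking $q=e_0$ and a nearby $p\ne e_0$ shows that $W'>1$. Lemma \ref{lem:steep} with $f(x)=x-x^\alpha$ gives $\|\sigma\|_\alpha/\|\rho\|_\alpha\le W'$ for all $\rho,\sigma$ as in the statement. It also shows that a maximizing pair can be chosen with $p$ non-increasing and $q=p^{[\eps]}$. Every vector in \eqref{eq:family} gives an admissible pair, so it remains to prove that this $p$ has the form \eqref{eq:family}.

If $p_0<1-\eps$, take $m$ from \eqref{eq:steep}, and note that $\eps\lambda_m\le\cE(p)\le E$. Otherwise $q=e_0$ and we take $m=1$. In this case $p_1>0$, since $p$ is non-increasing and $W'>1$. In both cases,
\[
q_n=p_n\quad(1\le n<m),\qquad q_m<p_m,\qquad q_n=0\quad(n>m).
\]

Suppose that $m\ge2$, and let $y>0$ be the mass of $p$ on $I=\{1,\dots,m-1\}$. Suppose also that the restriction of $p$ to $I$ is not of the form $y\gamma^{I,\theta}$. By Lemma \ref{lem:gibbs}(b), there is then a vector on $I$ with the same mass, no more energy, and a strictly smaller sum of $\alpha$-th powers. Substitute it into both $p$ and $q$. The pair stays admissible, while $\|p\|_\alpha^\alpha$ and $\|q\|_\alpha^\alpha$ drop by the same positive amount. Since $W'>1$, this increases the ratio, a contradiction.

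Now let $u>0$ be the mass of $p$ on $J=\{m,m+1,\dots\}$. Let $p'$ agree with $p$ outside $J$ and with $u\gamma^{J,\theta'}$ on $J$. By Lemma \ref{lem:gibbs}(b), we can choose $\theta'$ so that $\cE(p')=E$, and then $\|p'\|_\alpha<\|p\|_\alpha$ unless $p'=p$. Suppose that $p'\ne p$, and let $p''=(1-t)p+tp'\in\cP_E$. For small $t>0$ we still have $p''_m>q_m$, so $q$ exceeds $p''$ only at the index $0$. The distance between $p''$ and $q$ is therefore $q_0-p_0\le\eps$. But $\|p''\|_\alpha<\|p\|_\alpha$, which contradicts maximality. Hence $p=p'$.
\end{proof}

We next evaluate this modulus at small distances and at high energies. With $\gamma$ the maximizer of $T_\alpha$ on $\cP_E$, put
\[
K=\frac1{\|\gamma\|_\alpha},\qquad\Psi_\alpha(t)=\sup_{u\ge0}\Big(\frac{(u+t)^\alpha+1}{u^\alpha+1}\Big)^{1/\alpha}\quad(t\ge0).
\]
Thus $\alpha'\log K$ is the maximum of $R_\alpha$ on $\cS_E$, and $\Psi_\alpha(t)$ is the $\ell^\alpha$ operator norm of the shear $(x,b)\mapsto(x+tb,b)$.

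\begin{theo}[Lipschitz constant and high-energy law]\label{th:scaling}
Let $\alpha\in(1,\infty)$.
\begin{enumerate}
\item[(a)] We have $\omega_{R_\alpha}(E,\eps)\le L\eps$ for all $\eps$, and $\omega_{R_\alpha}(E,\eps)/\eps\to L$ as $\eps\to0$, where
\[
L=\alpha'\sup_{0<t\le1}\frac{(1-t)^{\alpha-1}}{Z_\alpha(E,t)}>\alpha'.
\]
\item[(b)] For all $E$ and $\eps$,
\begin{equation}\label{eq:sandwich}
\Psi_\alpha(\eps K)-\eps\le W_\alpha(E,\eps)\le\Psi_\alpha(\eps K)+\frac{\theta_E}{\theta_E-E}\,\eps.
\end{equation}
\item[(c)] As $E\to\infty$, uniformly in $\eps\in(0,1]$,
\[
\omega_{R_\alpha}(E,\eps)=(1+o(1))\,\alpha'\log\Psi_\alpha(\eps K).
\]
\end{enumerate}
\end{theo}

\begin{proof}
(a) Let $L_0=\max_{r\in\cP_E}r_0^{\alpha-1}/\|r\|_\alpha^\alpha$. The vector $(1-t,t,0,\dots)$ with small $t>0$ shows that $L_0>1$. By \eqref{eq:fano}, $Z_\alpha(E,t)$ is the minimum of $\|r\|_\alpha^\alpha$ over $r\in\cP_E$ with $r_0\ge1-t$. Hence $L=\alpha'L_0$.

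Let $p\in\cP_E$, $q=p^{[\eps]}$ and $r=(1-t)p+tq\in\cP_E$. Since $q_0-p_0\le\eps$ and $q_n\le p_n$ for $n\ge1$,
\[
\frac{d}{dt}\log\|r\|_\alpha=\frac{\sum_nr_n^{\alpha-1}(q_n-p_n)}{\|r\|_\alpha^\alpha}\le\eps L_0.
\]
Integrating over $t\in[0,1]$ gives $\log W\le\eps L_0$.

Conversely, let $q$ have finite support, $q_0>0$ and $\cE(q)<E$. Such vectors are dense in $\cP_E$. Choose $n$ outside the support of $q$. For small $\eps$, the vector $p=q-\eps e_0+\eps e_n$ lies in $\cP_E$, and
\[
\log\|q\|_\alpha-\log\|p\|_\alpha=\eps\,q_0^{\alpha-1}/\|q\|_\alpha^\alpha+o(\eps).
\]
This proves (a).

(b) Put $t=\eps K$ and $v_n=(\theta_E-\lambda_n)_+/(\theta_E-E)$. Here $\theta_E>E$, because $\gamma$ is supported on energies below $\theta_E$. By \eqref{eq:holder2} and its equality case, $\|v\|_{\alpha'}=K$ and $\sum_nv_np_n\ge1$ for all $p\in\cP_E$.

For $p\in\cP_E$, write $x=p_0$ and $b=\|(p_n)_{n\ge1}\|_\alpha$. Then $1\le v_0x+Kb$, so $x+\eps\le x+tb+\eps v_0x$. It follows that
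\[
\|p^{[\eps]}\|_\alpha\le\|(x+\eps,b)\|_\alpha\le\|(x+tb,b)\|_\alpha+\eps v_0x\le(\Psi_\alpha(t)+\eps v_0)\|p\|_\alpha.
\]
This is the upper bound.

For the lower bound, let $r=K\gamma$, so that $\|r\|_\alpha=1$. Given $u\ge0$, let $x=\max\{u,r_0\}$ and
\[
p=\frac{r+(x-r_0)e_0}{K+x-r_0},\qquad q=(1-\eps)p+\eps e_0.
\]
These vectors lie in $\cP_E$ and have distance at most $\eps$. By the triangle inequality, $W\ge\|p+\eps e_0\|_\alpha/\|p\|_\alpha-\eps$. Since $\eps(K+x-r_0)\ge t$,
\[
\frac{\|p+\eps e_0\|_\alpha^\alpha}{\|p\|_\alpha^\alpha}\ge1+\frac{(x+t)^\alpha-x^\alpha}{x^\alpha+1-r_0^\alpha}\ge1+\frac{(u+t)^\alpha-u^\alpha}{u^\alpha+1}.
\]
The last step uses that the numerator increases with $x$ and that $x^\alpha-r_0^\alpha\le u^\alpha$. Now take the supremum over $u$.

(c) Write $\Psi=\Psi_\alpha(\eps K)$. The choice $u=1$ and convexity give $\Psi\ge1+\eps K/2$. Since $v_0\ge1$, \eqref{eq:sandwich} implies $|W-\Psi|\le\chi(\Psi-1)$, where
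\[
\chi=\frac{2v_0}{K}=2\Big(\sum_n(1-\lambda_n/\theta_E)_+^{\alpha'}\Big)^{-1/\alpha'}.
\]
This number does not depend on $\eps$, and it tends to $0$ as $E\to\infty$ because $\theta_E>E$. Once $\chi\le1$, Bernoulli's inequality gives $\Psi^{1-\chi}\le W\le\Psi^{1+\chi}$.
\end{proof}

\begin{rem}
If $\sigma$ is pure and within distance $\eps<1$ of $\rho$, then $\|\rho\|_\alpha\ge1-\eps$, so $R_\alpha(\rho)\le-\alpha'\log(1-\eps)$. Since $L>\alpha'$, such a pair is not extremal for small $\eps$. Thus the conclusion of Theorem \ref{th:ground} fails for $R_\alpha$ for every $\alpha>1$, every $\ha$ and every $E$.
\end{rem}

\begin{rem}
For $\alpha=2$ we have $\Psi_2(t)=(t+\sqrt{t^2+4})/2=e^{\arsinh(t/2)}$. For the number operator, as $\theta\to\infty$,
\[
\sum_n(\theta-n)_+\sim\frac{\theta^2}2,\qquad\sum_nn(\theta-n)_+\sim\frac{\theta^3}6,\qquad\sum_n(\theta-n)_+^2\sim\frac{\theta^3}3.
\]
Hence $\theta_E\sim3E$ and $K\sim\frac32\sqrt E$. Part (c) and the concavity of $\arsinh$ on $[0,\infty)$ give \eqref{eq:introlarge}.
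\end{rem}

\subsection{Conditional R\'enyi entropies}\label{sec:side}

We return to $\alpha\in(0,1)$. Let $B$ be a finite-dimensional quantum system, and let $\rho=\sum_{n\ge0}|n\rangle\langle n|\otimes\rho_n$ be a joint state of a classical variable $X$ and $B$. For positive semidefinite operators $U,\xi$ on $B$, put
\[
Q(U\|\xi)=\tr\Big(\xi^{\frac{1-\alpha}{2\alpha}}U\xi^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha.
\]
The optimized sandwiched conditional entropy \cite{MDSFT} is
\[
R_\alpha(X|B)_\rho=\frac{\log\Phi(\rho)}{1-\alpha},\qquad\Phi(\rho)=\sup_{\xi\ge0,\ \tr\xi=1}\ \sum_nQ(\rho_n\|\xi).
\]
We call the side information \emph{classical} if all operators on $B$, including $\xi$, are restricted to be diagonal in a fixed basis. The formula then gives Arimoto's conditional entropy.

By definition, $Q(aU\|b\xi)=a^\alpha b^{1-\alpha}Q(U\|\xi)$ and $Q(U\|U)=\tr U$. The H\"older inequality for Schatten norms and the weighted arithmetic--geometric mean inequality give
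\begin{equation}\label{eq:young}
Q(U\|\xi)\le(\tr U)^\alpha(\tr\xi)^{1-\alpha}\le\alpha t^{\alpha-1}\tr U+(1-\alpha)t^\alpha\tr\xi\qquad(t>0).
\end{equation}
Frank and Lieb \cite{FL} proved that $Q$ is jointly concave for $\alpha\in[1/2,1)$. On diagonal operators it is jointly concave for all $\alpha\in(0,1)$, since $x^\alpha y^{1-\alpha}$ is. In both cases, homogeneity gives
\begin{equation}\label{eq:super}
Q(U\|\xi)+Q(U'\|\xi')\le Q(U+U'\|\xi+\xi').
\end{equation}
We need one more inequality.

\begin{lemm}\label{lem:increment}
For $\alpha\in(0,1)$, $t\in(0,1]$ and $U,V,\xi\ge0$,
\[
Q(U+V\|\xi)\le(1-t^\alpha)Q(U\|\xi)+\alpha t^\alpha\tr U+\alpha t^{\alpha-1}\tr V+(1-\alpha)t^\alpha\tr\xi.
\]
\end{lemm}

\begin{proof}
For matrices $A>0$ and $C\ge0$, let $\phi(u)=\tr(uA+C)^\alpha-\tr(uA)^\alpha$. Since $x^{\alpha-1}$ is operator decreasing,
\[
\phi'(u)=\alpha\tr\big(A[(uA+C)^{\alpha-1}-(uA)^{\alpha-1}]\big)\le0\qquad(u>0).
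\]
Hence $\phi(1)\le\phi(t)$, and by continuity this holds for all $A\ge0$. Let $A$ and $C$ be $U$ and $V$ multiplied on both sides by $\xi^{(1-\alpha)/(2\alpha)}$. We obtain
\[
Q(U+V\|\xi)\le(1-t^\alpha)Q(U\|\xi)+Q(tU+V\|\xi).
\]
Now apply \eqref{eq:young} to the last term.
\end{proof}

\begin{theo}[Tight bound with side information]\label{th:side}
Let $\alpha\in[1/2,1)$, or let $\alpha\in(0,1)$ and let the side information be classical. Assume \eqref{eq:sum}. Let $\rho$ and $\sigma$ be joint states of a classical variable $X$ on $\NN_0$ and a finite-dimensional system $B$, with $\sum_n\lambda_n\tr\rho_n\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps$. Then
\[
R_\alpha(X|B)_\rho\le R_\alpha(X|B)_\sigma+\frac{\log Z_\alpha(E,\eps)}{1-\alpha}.
\]
For every $E$, $\eps$ and $B$, equality is attained by two states that both satisfy the energy constraint.
\end{theo}

\begin{proof}
Write $Z=Z_\alpha(E,\eps)$. We must show that $\Phi(\rho)\le Z\Phi(\sigma)$, and we may assume that $\Phi(\sigma)<\infty$ and $\rho\ne\sigma$. By \eqref{eq:fano}, $Z$ is non-decreasing in $\eps$, so we may also assume that the distance equals $\eps$.

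Taking $\xi=\sum_n\sigma_n$ and using \eqref{eq:super} gives $\Phi(\sigma)\ge\sum_nQ(\sigma_n\|\sigma_n)=1$. If $\eps\ge\eps_E$, then \eqref{eq:young} gives $\Phi(\rho)\le\sum_n(\tr\rho_n)^\alpha\le\sum_n\gamma_n^\alpha=Z$, and we are done. From now on let $\eps<\eps_E$ and $a=1-\eps$.

\emph{Step 1: parameters.} Define $t_n=c(\theta_*+\lambda_n)^{-1/(1-\alpha)}$ for $n\ge0$, with $c$ chosen so that $p_n^*=at_n$ for $n\ge1$. The vector $\gamma^{\NN_0,\theta_*}$ is proportional to $(t_n)$ and has energy $E/(at_0+\eps)$. By \eqref{eq:above} this is at least $E$, so
\[
0<t_n\le t_0\le1.
\]
We have $t_n^{\alpha-1}=\mu+\beta\lambda_n$, where $\mu=t_0^{\alpha-1}$ and $\beta=\mu/\theta_*$. Consequently,
\begin{equation}\label{eq:G}
G:=a\sum_{n\ge1}t_n^\alpha=\sum_{n\ge1}p_n^*t_n^{\alpha-1}=\mu\eps+\beta E,\qquad a^{1-\alpha}Z=a+G\ge1.
\end{equation}
The last inequality holds because $\mu\ge1$.

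\emph{Step 2: separating the energy.} Fix $\xi\ge0$ with $\tr\xi=a$, and let $r_n=t_n/t_0\le1$. By homogeneity,
\[
Q(\rho_n\|\xi)=Q(\rho_n\|r_n\xi)+(r_n^{\alpha-1}-1)\,Q(\rho_n\|r_n\xi).
\]
Applying \eqref{eq:young} with $t=t_0$ to the second term gives
\begin{equation}\label{eq:step2}
Q(\rho_n\|\xi)\le Q(\rho_n\|r_n\xi)+\alpha\beta\lambda_n\tr\rho_n+(1-\alpha)a\,(t_n^\alpha-t_0^\alpha r_n).
\end{equation}

\emph{Step 3: passing from $\rho$ to $\sigma$.} Let $\Delta_n^\pm$ be the positive and negative parts of $\rho_n-\sigma_n$, so that $\sum_n\tr\Delta_n^\pm=\eps$. As in the Alicki--Fannes--Winter method \cite{Winter}, we use the identity $\rho_n+\Delta_n^-=\sigma_n+\Delta_n^+$. Put
\[
\xi'=\xi+\sum_n\Delta_n^-,\qquad\eta_n=\xi'-r_n\xi-\Delta_n^-.
\]
Then $\xi'$ is a state and $\eta_n\ge0$. Apply \eqref{eq:super} to the three pairs $(\rho_n,r_n\xi)$, $(\Delta_n^-,\Delta_n^-)$ and $(t_0\eta_n,\eta_n)$:
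\[
Q(\rho_n\|r_n\xi)+\tr\Delta_n^-+t_0^\alpha\tr\eta_n\le Q(\sigma_n+\Delta_n^++t_0\eta_n\,\|\,\xi').
\]
We bound the right-hand side by Lemma \ref{lem:increment} with $U=\sigma_n$, $V=\Delta_n^++t_0\eta_n$ and $t=t_0$. Since $1-\tr\eta_n=ar_n+\tr\Delta_n^-$, the result is
\begin{equation}\label{eq:step3}
\begin{split}
Q(\rho_n\|r_n\xi)\le{}&(1-t_0^\alpha)Q(\sigma_n\|\xi')+\alpha t_0^\alpha\tr\sigma_n+\alpha\mu\tr\Delta_n^+-\tr\Delta_n^-\\
&+(1-\alpha)t_0^\alpha\,(ar_n+\tr\Delta_n^-).
\end{split}
\end{equation}

\emph{Step 4: summation.} When \eqref{eq:step3} is inserted into \eqref{eq:step2}, the terms containing $r_n$ cancel. We sum over $n\ge0$ and use \eqref{eq:G} and $a+\eps=1$:
\begin{align*}
\sum_nQ(\rho_n\|\xi)&\le\alpha(\beta E+\mu\eps)+(1-\alpha)(G+at_0^\alpha)+(1-t_0^\alpha)\Phi(\sigma)+\alpha t_0^\alpha-\eps+(1-\alpha)t_0^\alpha\eps\\
&=a+G+(1-t_0^\alpha)(\Phi(\sigma)-1)\\
&\le(a+G)\,\Phi(\sigma)=a^{1-\alpha}Z\,\Phi(\sigma).
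\end{align*}
The supremum of the left-hand side over $\xi\ge0$ of trace $a$ is $a^{1-\alpha}\Phi(\rho)$. This proves the inequality.

For tightness, fix a state $\tau$ on $B$ and take $\rho=p^*\otimes\tau$ and $\sigma=e_0\otimes\tau$. By \eqref{eq:young}, the choice $\xi=\tau$ is optimal for both, so $\Phi(\rho)=Z$ and $\Phi(\sigma)=1$.
\end{proof}

\section{Conclusion and open questions}

\noindent\textbf{Conclusion.}
The tight bounds of \cite{BDJ,BDJS} are the von Neumann case of a principle that holds for all entropies of concave type: the modulus of continuity is determined by pairs containing the ground state. For R\'enyi entropies this principle holds at all distances precisely when $\alpha\le1$. For $\alpha>1$, the exact modulus is found in the family \eqref{eq:family}. For mean-energy constraints, these results answer the questions of \cite{BDJ} on finiteness and on tight continuity bounds for R\'enyi and Tsallis entropies.

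\medskip\noindent\textbf{Future directions.}
\begin{enumerate}
\item Theorem \ref{th:large} leaves a maximization over the cut $m$ and a few real parameters. For the number operator, is there a simple rule for the optimal $m$?
\item Lemma \ref{lem:increment} uses the sandwiched form of $Q$. Does Theorem \ref{th:side} also hold for the Petz conditional entropy?
\item For $\alpha\ne1$, what is the optimal energy-constrained bound when the constrained system may be entangled with $B$?
\end{enumerate}

\end{document}
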